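**Research article**

Claude

*Autonomous unpublished manuscript*

# A nearly quadratic lower bound for deterministic shifted iteration methods for absolute value equations

**Abstract:** Let the absolute value equation (AVE) $Ax-|x|=b$ be uniquely solvable for every $b$, with $\|A\|_2\le 2$ and condition number at most $\kappa$. We consider all methods that access $A$ through products and diagonally shifted linear solves with $A$ and $A^T$. They include shift splitting, SOR-like and Newton-type methods with any adaptive choice of parameters. For large $\kappa$, $\varepsilon\le 1/\kappa$ and unrestricted dimension, we prove that every deterministic method of this kind needs $\Omega(\kappa^2\ln(1/\varepsilon)/\ln^2\kappa)$ operations in the worst case to reach relative residual $\varepsilon$. This holds even for nonsymmetric positive definite $A$. The same bound holds for randomized methods that use only products. A projection method needs $O(\kappa^2\ln(1/\varepsilon))$ products, so the exponent 2 is optimal. In contrast, $O(\kappa\ln(1/\varepsilon))$ operations suffice for linear systems and for the AVE with $\sigma_{\min}(A)\ge1$.

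**Keywords:** absolute value equation; shift splitting method; condition number; lower bound; P-matrix

**Mathematics Subject Classification:** 65F10, 65Y20, 90C33

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Throughout, $\|\cdot\|$ is the 2-norm, and $\mathcal D$ is the set of diagonal matrices with entries in $[-1,1]$. The AVE (1.1) is uniquely solvable for every $b$ exactly when $A-D$ is nonsingular for every $D\in\mathcal D$ [1]. In that case it is equivalent to a linear complementarity problem (LCP) with a P-matrix, and its condition number [2] is

$$c(A)=\max_{D\in\mathcal D}\|(A-D)^{-1}\|.$$

Many iteration methods are available for (1.1), such as the generalized Newton method [3], the smoothing Newton method [4], the Picard method [5] and the SOR-like method [6]. See [7] for a survey.

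Wu and Li [8] adapted the shift splitting (SS) of Bai, Yin and Su [9] to the AVE. Their special SS method can be written as

$$\Big(\alpha I+A-\tfrac12\hat D\Big)\big(x^{(k+1)}+x^{(k)}\big)=2\alpha x^{(k)}+y^{(k)}+2b,\qquad y^{(k+1)}=\tfrac12\hat D\big(x^{(k+1)}+x^{(k)}\big),\tag{1.2}$$

where $\alpha>0$ and $\hat D$ is a diagonal matrix of signs. They examined the iteration matrix for fixed $\hat D$, for symmetric and for nonsymmetric positive definite $A$ with $c(A)<\infty$, and left the best choice of $\alpha$ open.

A step of (1.2) is one solve with a diagonal shift of $A$. We therefore ask a broader question: how fast can a method be if it may choose an arbitrary diagonal shift at each step, using everything computed so far? Let

$$\mathcal A(\kappa)=\{A:\ \|A\|\le2,\ c(A)\le\kappa\},$$

with no restriction on the order of $A$. If the signs of the solution are known, then (1.1) is a linear system, and $O(\kappa\ln(1/\varepsilon))$ products with $A$ and $A^T$ suffice. If $\sigma_{\min}(A)\ge1$, the same number of solves suffices without knowing the signs (Theorem 2.2). One might expect good shifts to give this rate on all of $\mathcal A(\kappa)$.

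We prove that they do not. For large $\kappa$ and $\varepsilon\le1/\kappa$, the optimal worst-case number of products and shifted solves for deterministic methods on $\mathcal A(\kappa)$ lies between constant multiples of

$$\frac{\kappa^2}{\ln^2\kappa}\ln\frac1\varepsilon\qquad\text{and}\qquad\kappa^2\ln\frac1\varepsilon .$$

The upper bound uses no solves. Hence, in the worst case, shifts, Newton steps and momentum together can save at most a factor $O(\ln^2\kappa)$. The hard matrices satisfy $\|A-I\|\le1/2$, so they are positive definite. The lower bound also holds for randomized methods restricted to products.

The closest earlier results are the following. For linear systems, lower bounds of order $\kappa\ln(1/\varepsilon)$ on the number of products were proved by Nemirovsky [10] for deterministic methods, and by Dereziński, Epperly and Meyer [11] and Shamir [12] for randomized methods. They do not apply to shifted solves. Yue, Fang and Lin [13] ruled out acceleration for general smooth functions satisfying the Polyak–Łojasiewicz inequality. Their functions are black boxes, whereas the nonlinearity in (1.1) is known and every $A-D$ must be well conditioned. Alcantara and Lee [14] proved global convergence of projection methods for the P-matrix LCP, and our upper bound is a short rate estimate for a method of their type. We know of no published lower bound for general methods on $\mathcal A(\kappa)$ that grows faster than linearly in $\kappa$.

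The rest of the paper is arranged as follows. Section 2 defines the class of methods and gives upper bounds. Section 3 constructs the hard equations. Section 4 proves the lower bounds. Section 5 contains conclusions.

## 2. Shifted iteration methods

We write $x^*$ for the solution of (1.1) and, for $b\ne0$, put $\mathrm{RES}(x)=\|Ax-|x|-b\|/\|b\|$.

**Shifted iteration methods:** The method is given $n$, $\kappa$ and $b$. In one *query* it chooses $C\in\{A,A^T\}$, real diagonal matrices $\Omega_1,\Omega_2$ and a vector $v$. It receives the solution $x$ of

$$(\Omega_1C+\Omega_2)x=v\tag{2.1}$$

together with $Cx$, or is told that the coefficient matrix is singular. It has no other access to $A$, and all other computation is free. After $k$ queries it outputs a vector $\hat x$.

A query with $\Omega_1=0$ and $\Omega_2=I$ is called a *product*. The linear systems in (1.2), in [3–6], and in primal-dual interior-point methods for the associated LCP all have the form (2.1).

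**Lemma 2.1.** [2] *If $c(A)<\infty$, then $\|x-x^*\|\le c(A)\|Ax-|x|-b\|$ for all $x$.*

*Proof.* We have $|x|-|x^*|=D(x-x^*)$ for some $D\in\mathcal D$, so $Ax-|x|-b=(A-D)(x-x^*)$. □

**The projection method:** Let $\ell\ge1+\|A\|^2$ and $x^{(0)}=0$. Given $x=x^{(k)}$, compute

$$r=Ax-|x|-b,\qquad p=x-\frac{A^Tr}{2\ell},\qquad q=|x|+\frac r{2\ell},\qquad x_i^{(k+1)}=\tfrac12\operatorname{sgn}(p_i)\max\{|p_i|+q_i,0\},$$

where $\operatorname{sgn}(0)=1$.

**Theorem 2.1.** *If $c(A)<\infty$, then the projection method satisfies*

$$\mathrm{RES}(x^{(k)})^2\le\Big(1-\frac1{8\ell\, c(A)^2}\Big)^k.$$

*On $\mathcal A(\kappa)$, with $\ell=5$, it reaches $\mathrm{RES}\le\varepsilon<1$ with $2\lceil80\kappa^2\ln(1/\varepsilon)\rceil$ products.*

*Proof.* Write $x'=x^{(k+1)}$, $u=(x'-x,\ |x'|-|x|)$ and $B=[A,\,-I]$. The new residual is $r'=r+Bu$. The point $(x'_i,|x'_i|)$ is a nearest point to $(p_i,q_i)$ on the graph of the absolute value. Hence $\|u+B^Tr/(2\ell)\|\le\|B^Tr/(2\ell)\|$, that is, $r^TBu\le-\ell\|u\|^2$. Since $\|B\|^2\le\ell$,

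$$\|r'\|^2\le\|r\|^2-\ell\|u\|^2 .$$

For each $i$ there is $d_i\in[-1,1]$ with $(p_i-x_i')+d_i(q_i-|x_i'|)=0$. Indeed, $d_i=\operatorname{sgn}(p_i)$ works if $x_i'\neq0$, and otherwise $|p_i|\le-q_i$. With $D=\operatorname{diag}(d_i)$, these equations say that $(A-D)^Tr=-2\ell[I,\,D]u$. Thus $\|r\|\le2\sqrt2\,\ell\,c(A)\|u\|$, and the estimate follows. □

The next theorem is a standard consequence of restarting the Halpern iteration. We record it for comparison.

**Theorem 2.2.** *If $\kappa\ge1$, $A\in\mathcal A(\kappa)$ and $\sigma_{\min}(A)\ge1$, then $O(\kappa\ln(1/\varepsilon))$ solves with $A$ suffice to reach $\mathrm{RES}\le\varepsilon\le1/2$.*

*Proof.* The map $\Phi(y)=|A^{-1}(y+b)|$ is nonexpansive. For $y=Ax-b$, the vector $y-\Phi(y)$ is the residual of $x$. By Lemma 2.1, the fixed point $y^*$ satisfies $\|y-y^*\|\le2\kappa\|y-\Phi(y)\|$. By [15], $k$ Halpern steps from $y_0$ give $\|y_k-\Phi(y_k)\|\le2\|y_0-y^*\|/(k+1)$. So $\lceil8\kappa\rceil$ steps halve the residual. Start at $y_0=-b$ and restart repeatedly. □

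## 3. The hard equations

The construction has three steps.

1. We find a Hessenberg matrix along which a signal travels for $K^2$ steps, although its condition number is $O(K)$ for all diagonal gains in $[0,1]$.
2. We enlarge the range of gains to $[-1,1]$ at the cost of a logarithm.
3. We replace each variable by a block of coordinates, which will let us hide all later links of the chain.

Fix integers $K,N\ge2$ and put

$$\delta=1/K,\qquad\rho=1-\delta,\qquad\theta=1-\delta^2,\qquad\gamma=1-\rho\theta .$$

Then $\delta\le\gamma\le\delta(1+\delta)<1$. Define $R\in\mathbb R^{N\times N}$ by

$$R_{j,j-1}=\theta,\qquad R_{jj}=1-\gamma,\qquad R_{ji}=-\gamma\rho^{\,i-j}\quad(i>j),\qquad R_{ji}=0\quad(i<j-1).$$

Its absolute row and column sums are at most $2+\gamma\rho/\delta\le3$, so $\|R\|\le3$. Let $\bar u_j=\theta^{j-1}$ for $j<N$ and $\bar u_N=\theta^{N-1}/\gamma$. Since $\sum_{i\ge j}\rho^{i-j}\bar u_i=\theta^{j-1}/\gamma$, we have

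$$\bar u=R\bar u+e_1,\qquad\|\bar u\|^2\le2K^2,\qquad\bar u_N\ge\tfrac23K\theta^{N-1}.\tag{3.1}$$

**Lemma 3.1.** *If $H=\operatorname{diag}(\eta_j)$ with $-1/(120K)\le\eta_j\le1$, then $\|(I-HR)^{-1}\|\le40K$.*

*Proof.* Replacing the negative $\eta_j$ by zero changes $HR$ by at most $1/(40K)$ in norm. So it suffices to prove the bound $20K$ when $0\le\eta_j\le1$.

Let $r=(I-HR)u$. Extend $u,r,\eta$ by zero to all of $\mathbb Z$, and put $v_j=\sum_{i\ge j}\rho^{i-j}u_i$. Then $v\in\ell^2(\mathbb Z)$, $v_j=0$ for $j>N$, and $u_j=v_j-\rho v_{j+1}$. Also $((I-R)u)_j=v_j-\theta v_{j-1}$ for $1\le j\le N$. Therefore

$$v_j=(1-\eta_j)\rho v_{j+1}+\eta_j\theta v_{j-1}+r_j\qquad(j\in\mathbb Z).$$

Let $y\ge0$ be the positive or the negative part of $v$. Then $y_j\le(1-\eta_j)\rho y_{j+1}+\eta_j\theta y_{j-1}+|r_j|$, and so

$$\min\{y_j-\rho y_{j+1},\ y_j-\theta y_{j-1}\}\le|r_j|.\tag{3.2}$$

Put $\pi_j=\max\{y_j^2-\theta^2y_{j-1}^2,0\}$ and $\Sigma=\sum_j\pi_j$. The total rise of the sequence $y_j^2$ equals its total fall. Hence

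$$\delta^2\|y\|^2\le(1-\theta^2)\|y\|^2\le\Sigma,\qquad\sum_j(y_j-y_{j-1})^2\le\sum_j|y_j^2-y_{j-1}^2|\le2\Sigma.\tag{3.3}$$

We now bound $\Sigma$. Call $j$ *steep* if $y_j-\rho y_{j+1}<\delta y_j/2$. Since $\rho\le(1-\delta/2)^2$, a steep index satisfies $y_j\le(1-\delta/2)y_{j+1}$. No index $j\ge N$ is steep.

Let $J$ be a maximal interval of steep indices, possibly unbounded below, and let $q$ be the next index. Since $q-1$ is steep and $q$ is not, both terms of the minimum in (3.2) at $q$ are at least $\delta y_q/2$. Thus $y_q\le2K|r_q|$. Moreover,

$$\sum_{j\in J}y_j^2\le y_q^2\sum_{i\ge1}(1-\delta/2)^{2i}\le y_q^2/\delta .$$

Telescoping gives

$$\sum_{j\in J\cup\{q\}}\pi_j\le y_q^2+(1-\theta^2)\sum_{j\in J}y_j^2\le(1+2\delta)y_q^2\le8K^2r_q^2 .$$

The sets $J\cup\{q\}$ are disjoint, and an index $j$ outside all of them is not steep. For such $j$, (3.2) gives either $y_j\le2K|r_j|$ or $y_j-\theta y_{j-1}\le|r_j|$. In the first case $\pi_j\le4K^2r_j^2$, and in the second $\pi_j\le2y_j|r_j|$. Summing and using (3.3), we get

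$$\Sigma\le8K^2\|r\|^2+2K\|r\|\sqrt\Sigma,$$

so $\sqrt\Sigma\le4K\|r\|$. By (3.3) again, the sequence $y_j-\rho y_{j+1}=(y_j-y_{j+1})+\delta y_{j+1}$ has norm at most $(\sqrt2+1)\sqrt\Sigma\le10K\|r\|$. Applying this to both parts of $v$ yields $\|u\|\le20K\|r\|$. □

Next let $m=\lceil\log_2(120K+1)\rceil$. Define $\phi,\psi\in\mathbb R^m$ and the strictly lower triangular matrix $L\in\mathbb R^{m\times m}$ by

$$\phi_i=2^{1-i},\qquad\psi_i=\frac{2^{i-1}}{2^m-1},\qquad L_{il}=2^{l-i}\quad(l<i).$$

Put $\nu=Nm$ and

$$S=I_N\otimes L+R\otimes\phi\psi^T,\qquad\beta=e_1\otimes\phi,\qquad\bar\xi=\bar u\otimes\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. We call the $\nu$ indices of $S$ *nodes*. A node $g$ in the $j$th group of $m$ indices has *level* $\lambda(g)=j$. The absolute row sums of $S$ are at most 4, its absolute column sums are at most 7, and

$$S_{gh}\ne0\ \Longrightarrow\ \lambda(g)\le\lambda(h)+1.\tag{3.4}$$

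Since $L\mathbf 1=\mathbf 1-\phi$ and $\psi^T\mathbf 1=1$, (3.1) gives $\bar\xi=S\bar\xi+\beta$.

**Lemma 3.2.** *For every $T\in\mathcal D$ we have $\|(I-ST)^{-1}\|\le121Km$.*

*Proof.* Let $T_j=\operatorname{diag}(t_1,\dots,t_m)$ be the part of $T$ on level $j$, and let $F_j=(I-LT_j)^{-1}$. This matrix is unit lower triangular, and forward substitution gives

$$(F_j)_{il}=\frac{t_l}2\prod_{l<p<i}\frac{1+t_p}2\quad(l<i),\qquad(F_j\phi)_i=\prod_{p<i}\frac{1+t_p}2 .$$

So all entries of $F_j$, $F_j\phi$ and $\psi^TT_jF_j$ have modulus at most 1. Furthermore,

$$\eta_j:=\psi^TT_jF_j\phi=\frac{\prod_{p=1}^m(1+t_p)-1}{2^m-1}\in\Big[-\frac1{120K},\,1\Big].$$

Suppose $(I-ST)\xi=f$. Write $\xi^j,f^j$ for the parts on level $j$, and set $u_j=\psi^TT_j\xi^j$. Then

$$\xi^j=F_jf^j+(Ru)_jF_j\phi,\qquad u_j-\eta_j(Ru)_j=\psi^TT_jF_jf^j .$$

The second equation and Lemma 3.1 give $\|u\|\le40K\sqrt m\,\|f\|$. The first then gives $\|\xi\|\le(m+120Km)\|f\|$. □

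Finally let $n=\nu s$, and split the coordinates into blocks $B_h$ of size $s$, one for each node $h$. A *realization* is a pair of $n\times\nu$ matrices $Z=[z_h]$, $W=[w_g]$ such that

- (R1) $z_h$ is supported in $B_h$, $\mathbf 1^Tz_h=0$ and $\|z_h\|_1=1$;
- (R2) $w_g$ equals the constant $S_{gh}$ on the support of $z_h$;
- (R3) $\|Z\|\le2/\sqrt s$ and $\|W\|\le8\sqrt s$.

By (R2), every diagonal matrix $\Delta$ satisfies

$$w_g^T\Delta z_h=S_{gh}\,\mathbf 1^T\Delta z_h.\tag{3.5}$$

The entries of $w_g$ outside the supports of the $z_h$ do not appear in (3.5). We will use them to hide $w_g$. Put

$$a=1.01,\qquad\mu=a^2-1,\qquad\kappa_1=4\cdot10^5Km,\qquad\sigma=K\sqrt{m/s}.$$

**Lemma 3.3.** *Let $(Z,W)$ be a realization, $A=aI-\mu ZW^T$ and $b=Z\beta$. Let $P$ be the orthogonal projector onto $\operatorname{span}\{z_h:\lambda(h)=N\}$. Then $\|A-I\|\le1/3$, $c(A)\le\kappa_1$, and*

$$0<\|b\|\le\frac{3\sigma}{K\sqrt m},\qquad\|x^*\|\le300\sigma,\qquad\|Px^*\|\ge0.33\,\sigma\theta^{N-1}.$$

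*Proof.* First, $\|A-I\|\le0.01+16\mu<1/3$.

For $D\in\mathcal D$, the matrix $\Delta=\mu(aI-D)^{-1}$ has diagonal entries in $[a-1,a+1]$. By (R1), $t_h=\mathbf 1^T\Delta z_h=\mathbf 1^T(\Delta-aI)z_h$ lies in $[-1,1]$. By (3.5), $W^T\Delta Z=ST$ with $T=\operatorname{diag}(t_h)$. Since $A-D=(I-ZW^T\Delta)(aI-D)$,

$$(A-D)^{-1}=(aI-D)^{-1}\big[I+Z(I-ST)^{-1}W^T\Delta\big].$$

By Lemma 3.2, its norm is at most $100(1+16\cdot2.01\cdot121Km)\le\kappa_1$.

Let $p=Z\bar\xi$ and $x=(ap+|p|)/\mu$, so that $ax-|x|=p$. By (R1) and (R2), $W^Tp=0$ and $W^T|p|=S\bar\xi$. Hence $Ax-|x|=Z(\bar\xi-S\bar\xi)=b$, and $x=x^*$.

Each $x_i^*$ equals $p_i/(a-1)$ or $p_i/(a+1)$. So (3.1) and (R3) give $\|x^*\|\le100\|p\|\le200\sqrt2\,\sigma$. Also $z_h^Tx^*\ge\bar\xi_h\|z_h\|^2/(a+1)$ and $\|z_h\|\ge1/\sqrt s$. The $z_h$ are orthogonal, so

$$\|Px^*\|\ge\frac{\sqrt m\,\bar u_N}{(a+1)\sqrt s}\ge0.33\,\sigma\theta^{N-1}.$$

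Finally, $0<\|b\|\le2\|\phi\|/\sqrt s\le3/\sqrt s$. □

## 4. The lower bounds

We build a realization while the method runs, as in the resisting oracle technique [10]. The tool is the following familiar rounding fact, used for example in [16].

**Lemma 4.1.** *Let $\mathcal U\subset\mathbb R^J$ consist of at most $d$ vectors, and let $0<p<1$. There is $\chi\in[0,1]^J$, with at most $d$ entries in $(0,1)$, such that $\chi-p\mathbf 1$ is orthogonal to $\mathcal U$.*

*Proof.* Take a vertex of the nonempty polytope $\{\chi\in[0,1]^J:\chi-p\mathbf 1\perp\mathcal U\}$. □

**Theorem 4.1.** *There are absolute constants $c_0,c_1,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $k\ge1$, and put*

$$\mathcal E(k,\kappa)=c_0\exp\Big(-\frac{c_1k\ln^2\kappa}{\kappa^2}\Big).$$

*For every deterministic shifted iteration method with $k$ queries, there are $A\in\mathcal A(\kappa)$ of order $n=O(k^4\ln^3\kappa)$, with $\|A-I\|\le1/2$, and $b\ne0$ such that*

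$$\|\hat x-x^*\|\ge\mathcal E(k,\kappa)\|x^*\|,\qquad\mathrm{RES}(\hat x)\ge\frac{\mathcal E(k,\kappa)}{\sqrt{\ln\kappa}}.\tag{4.1}$$

*Proof.* Let $K$ be the largest integer with $2\kappa_1\le\kappa$. For large $\kappa$ we have $K\ge2$, $K=\Omega(\kappa/\ln\kappa)$ and $m=O(\ln\kappa)$. Take

$$N=k+2,\qquad d=k(\nu+2)+2,\qquad s=4(\nu+1)d.$$

Then $n=\nu s=O(k^4m^3)$.

*Step 1: the construction.* We keep a list $\mathcal U\subset\mathbb R^n$, initially $\{\mathbf 1\}$, and sets $J_h\subseteq B_h$, initially $J_h=B_h$. Lemma 4.1 is always applied on a current set $J_h$, to the restrictions of the vectors in the current list. There are two operations.

- *Making $w_g$.* For each $h$ with $S_{gh}\ne0$, obtain $\chi$ on $J_h$ with $p=|S_{gh}|/14$. Set $w_g=S_{gh}(\mathbf 1-\chi/p)$ on $J_h$, and then replace $J_h$ by $\{i\in J_h:\chi_i=0\}$. All other entries of $w_g$ are zero.
- *Making $z_h$.* Obtain $\chi$ on $J_h$ with $p=1/2$. Set $z_h=(2\chi-\mathbf 1)/\|2\chi-\mathbf 1\|_1$ on $J_h$, and $z_h=0$ elsewhere.

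Each new vector is orthogonal, on every block, to the current list. The operations are carried out in stages.

- *Stage 0.* Make the $w_g$ of levels 1 and 2, and then the $z_h$ of level 1. This determines $b=Z\beta$, which is given to the method.
- *Stage $t$, for $1\le t\le k$.* Receive the $t$th query (2.1). Let $E=a\Omega_1+\Omega_2$, let $E^\dagger$ be its pseudoinverse, and let $\Delta=E^\dagger\Omega_1$ and $J_0=\{i:E_{ii}=0\}$. If $|J_0|\le\nu$, add $E^\dagger v$, $\Delta\mathbf 1$ and the $e_i$ with $i\in J_0$ to the list. In either case, make the $w_g$ of level $t+2$ and then the $z_h$ of level $t+1$. If $|J_0|>\nu$, answer that the system is singular. Otherwise answer as if the matrix were
$$A_t=aI-\mu\sum_{\lambda(g)\le t+1}z_gw_g^T.\tag{4.2}$$
- *Stage $k+1$.* Add the output $\hat x$ to the list, and make the $z_h$ of level $N$.

The list never has more than $d$ members.

*Step 2: $(Z,W)$ is a realization.* Since $\mathbf 1\in\mathcal U$, we always have $\sum_i\chi_i=p|J_h|$. So making $w_g$ removes at most $s|S_{gh}|/14+d$ elements from $J_h$. The column sum bound for $S$ gives $|J_h|\ge s/2-\nu d$ at all times. When $z_h$ is made, therefore,

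$$\|2\chi-\mathbf 1\|_1\ge|J_h|-d\ge s/4 .$$

Thus $z_h$ is well defined, (R1) holds, and $\|z_h\|^2\le4/s$. The $z_h$ have disjoint supports, so $\|Z\|\le2/\sqrt s$.

After $w_g$ is made, it equals $S_{gh}$ on $J_h$. By (3.4), every $w_g$ with $S_{gh}\ne0$ is made before $z_h$. This proves (R2).

On $B_h$, a later vector $w_{g'}$ has sum zero and is supported where $w_g$ is constant. Hence the $w_g$ are mutually orthogonal. The squared norm of $w_g$ on $B_h$ is at most $S_{gh}^2s/p=14s|S_{gh}|$. The row sum bound for $S$ now gives $\|W\|^2\le56s$. This proves (R3).

*Step 3: all answers are correct for $A=aI-\mu ZW^T$.* Consider query $t$. The matrix $\Omega_1C+\Omega_2$ differs from $E$ by a matrix of rank at most $\nu$, so it is singular if $|J_0|>\nu$.

Let $|J_0|\le\nu$. Then $\mathbf 1^T\Delta z_h=0$ whenever $\lambda(h)\ge t+1$. By (3.4) and (3.5),

$$w_g^T\Delta z_h=0\qquad\text{if }\lambda(g)\ge t+2\ \text{ or }\ \lambda(h)\ge t+1.\tag{4.3}$$

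Suppose that $(\Omega_1C'+\Omega_2)x=v'$, where $C'\in\{A,A_t\}$ and $v'\in\{0,v\}$. Then $Ex=v'+\Omega_1Z\xi$ for some $\xi$. Hence

$$x=E^\dagger v'+\Delta Z\xi+x_0,$$

with $x_0$ supported in $J_0$. By the choice of the list and (4.3), $w_g^Tx=0$ for $\lambda(g)\ge t+2$. Thus $Ax=A_tx$.

If instead $C'\in\{A^T,A_t^T\}$, then $x=E^\dagger v'+\Delta W\xi+x_0$. In the same way $z_h^Tx=0$ for $\lambda(h)\ge t+2$, and $A^Tx=A_t^Tx$.

Consequently the systems for $A$ and $A_t$ have the same kernel and the same solutions, and they return the same vector $Cx$. On the input $(A,b)$ the method therefore outputs $\hat x$.

*Step 4: the error.* Stage $k+1$ ensures that $P\hat x=0$. By Lemma 3.3,

$$\|\hat x-x^*\|\ge0.3\,\sigma\theta^{k+1},\qquad\|x^*\|\le301\sigma,\qquad\|b\|\le\frac{3\sigma}{K\sqrt m},\qquad c(A)\le2\kappa_1.\tag{4.4}$$

So the relative error is at least $\theta^{k+1}/1004$. By Lemma 2.1, $\mathrm{RES}(\hat x)\ge10^{-7}\theta^{k+1}/\sqrt m$. Since $\theta^{k+1}\ge\frac12e^{-2k/K^2}$, we obtain (4.1). □

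We next allow randomization, for methods that use only products. We add Gaussian noise to the matrix and bound the information gained by each query. This strategy follows Simchowitz, El Alaoui and Recht [17].

**Theorem 4.2.** *Let $\kappa\ge\kappa_0$ and $k\ge1$. For every randomized method that uses $k$ products with $A$ or $A^T$, there are $A\in\mathcal A(\kappa)$, with $\|A-I\|\le1/2$, and $b\ne0$ such that (4.1) holds with probability at least $0.99$. The order of $A$ depends only on $k$ and $\kappa$, but no polynomial bound on it is asserted.*

*Proof.* Keep $K$ and $N=k+2$ as above, and let $s\to\infty$. Below, $C_*$ denotes constants that may depend on $k$ and $\kappa$, but not on $s$ or on the method.

*Step 1: a random equation.* Make the vectors $w_g,z_h$ in the same stages as before, but without a list. When making $w_g$, let $\chi$ have independent Bernoulli entries of mean $p$. When making $z_h$, give it independent, equally likely entries $\pm1/(q_hs)$ on $J_h$, where

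$$q_h=\prod_g\big(1-|S_{gh}|/14\big)\ge1/2 .$$

Then (R2) holds, and all entries of $w_g$ and $sz_h$ have modulus at most 14. By the law of large numbers, the following limits hold in probability:

- $W^TW/s$ tends to a diagonal matrix with entries at most 56;
- $s\|z_h\|^2\to1/q_h\le2$;
- the positive and negative parts of $z_h$ have sums tending to $1/2$.

Rescale these two parts to have sums exactly $1/2$, and call the result $\tilde z_h$. (Put $\tilde z_h=0$ if either part vanishes.) Then $\sqrt s\,\|\tilde Z-Z\|\to0$ in probability, and $(\tilde Z,W)$ is a realization with probability tending to 1. Let $\tilde A$, $b$, $\tilde x$ and $P$ be its matrix, right-hand side, solution and projector from Lemma 3.3.

Let $G$ be an independent matrix of standard normal entries, and set

$$A^0=aI-\mu ZW^T,\qquad A=A^0+\frac{\tau}{\sqrt n}G,\qquad\tau=\frac{10^{-6}\theta^{k+1}}{\kappa_1}.$$

Since $\|G\|/\sqrt n\to2$ in probability, $\|A-\tilde A\|\le3\tau$ with probability tending to 1. When this holds and $(\tilde Z,W)$ is a realization, we have $\|A-I\|\le1/2$ and $c(A)\le2\kappa_1$. Lemma 2.1 then gives

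$$\|x^*-\tilde x\|\le2\kappa_1\cdot3\tau\cdot300\sigma\le0.01\,\sigma\theta^{k+1}.\tag{4.5}$$

*Step 2: the information stays bounded.* Fix the random seed of the method. By linearity, we may assume that each query vector is a unit vector orthogonal to the earlier query vectors on the same side ($A$ or $A^T$).

Let $X$ denote all random choices made for $Z$ and $W$, and let $X_t$ denote those of stages $0,\dots,t$. Note that $b$ is a function of $X_0$. Let $Y_t=(y_1,\dots,y_t)$ be the first $t$ answers, and let $\mathcal I_t=\mathrm I(X;Y_t\mid X_t)$ be the conditional mutual information. Then $\mathcal I_0=0$.

Let $\zeta$ be either $w_g$ with $\lambda(g)\ge t+2$, or $sz_h$ with $\lambda(h)\ge t+1$. Given $X_{t-1}$, the entries of $\zeta$ are independent, centered and bounded by 14. By Hoeffding's inequality,

$$\mathbb E\big[\exp((\zeta^Tv)^2/C_*)\mid X_{t-1}\big]\le2$$

for every fixed unit vector $v$. We use the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$. Take for $\mathbb P$ the law of $(X,Y_{t-1})$ given $X_{t-1}$, and for $\mathbb Q$ the product of its two marginals. This gives

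$$\mathbb E(\zeta^Tv)^2\le C_*(1+\mathcal I_{t-1})\tag{4.6}$$

for every unit vector $v$ that is a function of $(X_{t-1},Y_{t-1})$.

Now let $v$ be the $t$th query vector, and define $A_t$ by (4.2). Since $\|z_g\|^2\le4/s$ and $\|w_g\|^2\le C_*s$, (4.6) yields

$$\mathbb E\|(A^0-A_t)v\|^2+\mathbb E\|(A^0-A_t)^Tv\|^2\le C_*(1+\mathcal I_{t-1})/s.\tag{4.7}$$

Given $(X,Y_{t-1})$, the part of $G$ acting between the orthogonal complements of the earlier right and left queries is still standard normal. This follows by induction, because orthogonal components of a standard normal matrix are independent.

Suppose the $t$th query is $Av$; the other case is symmetric. The component of $y_t$ in the span of the earlier left queries is determined by $(b,Y_{t-1})$. The remaining component is conditionally normal, with covariance $(\tau^2/n)I$ and mean the projection of $A^0v$.

Compare this law with the one having $A_t$ in place of $A^0$, which depends only on $(X_t,Y_{t-1})$. Conditional mutual information is at most the expected relative entropy to any such reference law. The formula for the relative entropy of two normal laws and (4.7) therefore give

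$$\mathrm I(X;y_t\mid X_t,Y_{t-1})\le\frac n{2\tau^2}\cdot\frac{C_*(1+\mathcal I_{t-1})}s .$$

Also $\mathrm I(X;Y_{t-1}\mid X_t)\le\mathcal I_{t-1}$, because $X_t$ is a function of $X$ that determines $X_{t-1}$. Since $n/s=\nu$ is fixed, the chain rule gives $\mathcal I_t\le C_*(1+\mathcal I_{t-1})$. Hence $\mathcal I_k\le C_*$.

*Step 3: the error.* Apply (4.6) with $t=k+1$ and $v=\hat x/\|\hat x\|$, taking any unit vector if $\hat x=0$. It shows that $\sqrt s\,z_h^Tv\to0$ in probability for $\lambda(h)=N$. Hence $\|Pv\|\to0$ in probability.

So, with probability tending to 1, either $\|\hat x\|>301\sigma$ or $\|P\hat x\|\le0.01\,\sigma\theta^{k+1}$. In both cases Lemma 3.3 gives $\|\hat x-\tilde x\|\ge0.32\,\sigma\theta^{k+1}$. Together with (4.5), this proves (4.4), and hence (4.1).

All these estimates are uniform in the method and its seed. For large $s$, the probability that $(A,b)$ has the stated properties and (4.1) holds is thus at least $0.99$. Averaging over $(A,b)$ gives a fixed equation as required. □

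Comparing Theorems 4.1 and 4.2 with Theorem 2.1 gives the main conclusion.

**Corollary 4.1.** *Let $\kappa$ be sufficiently large and $0<\varepsilon\le1/\kappa$. Let $k(\kappa,\varepsilon)$ be the least number of queries with which a deterministic shifted iteration method reaches $\mathrm{RES}\le\varepsilon$ for all $A\in\mathcal A(\kappa)$ and $b\ne0$. Then, for an absolute constant $c_2>0$,*

$$c_2\frac{\kappa^2}{\ln^2\kappa}\ln\frac1\varepsilon\le k(\kappa,\varepsilon)\le2\Big\lceil80\kappa^2\ln\frac1\varepsilon\Big\rceil .$$

*The same bounds hold for randomized methods that use only products and succeed with probability at least $1/2$. In both cases they remain true if $A$ is also required to be positive definite (not necessarily symmetric).*

*Proof.* For large $\kappa$ we have $\varepsilon\sqrt{\ln\kappa}/c_0\le\sqrt\varepsilon$. So (4.1) and $\mathrm{RES}\le\varepsilon$ force $c_1k\ln^2\kappa/\kappa^2\ge\frac12\ln(1/\varepsilon)$. The hard matrices satisfy $x^TAx\ge\|x\|^2/2$. The upper bound is Theorem 2.1. □

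The deterministic bound also transfers to the LCP

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0,\tag{4.8}$$

with conditioning measured by the constant of Chen and Xiang [18].

**Corollary 4.2.** *Let $\kappa\ge\kappa_0$. For every deterministic method that is given $q$ and makes $k$ queries (2.1) to $M$, there is a problem (4.8) with a P-matrix $M$ such that*

$$\|M\|\le1,\qquad\|(I-H+HM)^{-1}\|\le3\kappa\quad\text{for all diagonal }H\text{ with }0\le H\le I,$$

*and the output satisfies $\|\hat z-z^*\|\ge\frac12\mathcal E(k+2,\kappa)\|z^*\|$.*

*Proof.* Given an AVE with $\|A-I\|\le1/2$, put $M=(A-I)(A+I)^{-1}$ and $q=-(A+I)^{-1}b$. Then $\|M\|\le1/3$ and $I-H+HM=(A+I-2H)(A+I)^{-1}$. For $c(A)\le\kappa$ this gives the inverse bound, and hence the P-property. The solution is $z^*=\max\{x^*,0\}$, and $x^*=(I-M)z^*-q$.

Substituting $z=(A+I)x$ turns $(\Omega_1M+\Omega_2)z=v$ into $((\Omega_1+\Omega_2)A+\Omega_2-\Omega_1)x=v$. The same holds for transposes. So each query to $M$ costs one query to $A$. Two more queries give $q$ and $\hat x=(I-M)\hat z-q$. Now apply Theorem 4.1, using $\|\hat x-x^*\|\le2\|\hat z-z^*\|$ and $\|z^*\|\le\|x^*\|$. □

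## 5. Conclusions

For uniquely solvable AVEs with $\|A\|\le2$, unrestricted dimension and accuracy $\varepsilon\le1/\kappa$, we have determined the worst-case cost of deterministic shifted iteration methods up to a factor $O(\ln^2\kappa)$. The exponent of the condition number is 2, whereas exponent 1 is attainable when $\sigma_{\min}(A)\ge1$. No deterministic rule that chooses the shifts from the computed vectors can remove this gap, even for positive definite $A$.

These results count queries. They do not cover methods that use the entries of $A$ in other ways, such as Gauss–Seidel or Hermitian and skew-Hermitian splittings, and they do not decide whether the P-matrix LCP is solvable in polynomial time. Two questions remain open here: whether the factor $\ln^2\kappa$ can be removed, and whether Theorem 4.2 extends to randomized methods with shifted solves.
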